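# How Much Verification Does Unreliable Language Feedback Need? An Entropy Decomposition for Multi-Part Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from language feedback is told which requirement its output violates, and that explanation can be wrong. Trusted tests protect the agent. We determine how many are needed for tasks made of $n$ independent parts, each described by the same finite constraint language. In our model acceptance is reliable, each named constraint is false with conditional probability at most $\eta$, errors may depend on the history, and a trusted check is any yes/no question about the latent constraints. We write the entropy of a belief about one part as a sum of two concave functions, which measure the information that must be verified and the information that feedback supplies for free. For every language and all but countably many $\eta$, the optimal expected number of checks is $(\rho+o(1))n$, where $\rho$ is the maximum of the first function. This holds for every round budget that is superlinear and subexponential in $n$. For fixed $\eta$ and such budgets in $K$, the worst case over all languages with at most $K$ latent constraints is $(1+o(1))K\log_2\frac1{1-\eta}$ checks. When any satisfiable set may be latent, checks become necessary at error rate $1/h$, where $h$ is the size of the largest minimal conflict. This threshold also holds for memoryless feedback.

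## 1 Introduction

A user who rejects a draft usually gives a reason: the hotel on the third day is too expensive, or one line of a poem is too long. An agent can turn the reason into a constraint and impose it on later drafts. If the agent misreads the reason, it may exclude every acceptable draft. It can guard against this by asking the user to confirm, or by calling a trusted verifier. Such checks are often much more expensive than another round of unverified feedback.

Li, Jiang and Li (2026) model this interaction through latent constraints. Their algorithm, TRACE, subjects each proposed constraint to a falsification test before committing to it. Its guarantees rest on a detector that never raises a false alarm, and their experiments show how much this matters. On one benchmark, replacing the rule-based detector by a language model lowers the falsification variant's any-success rate from 57% to 21%. They ask when testing improves on simply accumulating names. We treat trusted testing as a resource and study the quantitative form of their question:

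> *If named constraints are plentiful but each may be false with probability $\eta$, how many trusted bits does an agent need?*

We answer it for tasks with $n$ independent parts, such as the lines of a poem or the positions of a code, each governed by the same finite constraint language. Acceptance is reliable, errors may depend on the history, and a check may be any yes/no question. The answer depends only on a single part. Under some beliefs about that part, a plausible complaint is available against every action, so feedback need reveal nothing. Under the others, a suitable action forces an informative complaint. We decompose entropy as $\mathsf H=V+U$, where $V$ is determined by its values on beliefs of the first kind and $U$ by its values on beliefs of the second kind. For all but countably many error rates, the optimal number of checks per part tends to the maximum of $V$, measured in bits.

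A linear number of rounds suffices to approach this rate, and no subexponential number of rounds lowers it. In that whole range, more unverified feedback cannot replace verification.

This paper makes three contributions. *First,* it gives the exact asymptotic rate for every finite language in this model (Theorem 3). *Second,* it shows that the worst case over all languages with at most $K$ latent constraints, multi-part or not, is asymptotically $K\log_2\frac1{1-\eta}$ checks (Theorem 5). For $\eta\le1/2$, pooled falsification tests come within a factor $2.3$ of this (Proposition 6). *Third,* when every satisfiable set may be latent, it locates the error rate at which checks become necessary (Theorem 7). Our exact constants are for history-dependent errors. For memoryless feedback we prove the same threshold and a linear lower bound above it, but we do not determine the constant.

## 2 Problem Formulation and Entropy Decomposition

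### 2.1 Unreliable names and trusted checks

**Constraint languages.** A *language* is a triple $L=(\mathcal X,\mathcal H,\mathcal Y)$ of finite sets. Here $\mathcal X$ is the action space, and each constraint $c\in\mathcal H$ has a region $\mathrm{Region}(c)\subseteq\mathcal X$. A set $C\subseteq\mathcal H$ is *satisfiable* if $\mathrm{Region}(C):=\bigcap_{c\in C}\mathrm{Region}(c)$ is nonempty, with $\mathrm{Region}(\emptyset)=\mathcal X$. The nonempty family $\mathcal Y$ lists the satisfiable sets that may be latent. We call $L$ *unrestricted* if $\mathcal Y$ contains every satisfiable set. Let $B(x)$ be the set of constraints that $x$ violates.

**Interaction.** The agent knows $L$ and the error bound $\eta\in(0,1)$, but not the latent set $y\in\mathcal Y$. In each round it shows an action $x$. If $x\in\mathrm{Region}(y)$, the action is accepted and the episode ends. Otherwise a *source* names a constraint $c\in B(x)$. The name is *true* if $c\in y$ and *false* otherwise.

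**Assumption 1 (Unreliable identification).** Conditional on $y$, the past and the current rejected action, the name is false with probability at most $\eta$. The source is otherwise arbitrary.

Dependence on the past is natural when names are extracted by a model that reads the conversation. Our upper bounds allow the source to see everything the agent has done. Our lower bounds use sources that see only $y$, the actions and their own random choices. A source is *memoryless* if the law of the name depends only on $y$ and the current action, as in Li, Jiang and Li (2026).

**Assumption 2 (Trusted checks).** At any time the agent may choose a subset of $\mathcal Y$ and learn, without error, whether it contains $y$.

An *exact falsification test* of $C$ is the check that asks whether $\mathrm{Region}(C)\cap\mathrm{Region}(y)\neq\emptyset$. It is the error-free version of the test in TRACE when utility is the indicator of feasibility.

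**Verification cost.** Consider randomized agents that reach acceptance in at most $T$ expected rounds, for every $y$ and every source obeying Assumption 1. Let $D(L,\eta,T)$ be the infimum, over these agents, of the worst-case expected number of checks.

**Multi-part tasks.** The language $L^n$ has actions $\mathcal X^n$, constraints $[n]\times\mathcal H$ and latent sets $\mathcal Y^n$. The constraint $(i,c)$ imposes $c$ on part $i$. An action is accepted only if all its parts are feasible, and a rejection names one constraint in a part of the source's choice.

### 2.2 Entropy decomposition

**Stalled beliefs.** A *belief* is a distribution $\nu$ on $\mathcal Y$, and $\mathsf H(\nu)$ is its entropy in nats. Define

$$g_\nu(c):=\nu\{y:c\notin y\},\qquad \kappa(\nu):=\max_{x\in\mathcal X}\ \min_{c\in B(x)}g_\nu(c),$$

with $\min\emptyset=1$. Thus $g_\nu(c)$ is the probability that $c$ is false. Put

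$$\mathcal S_\eta:=\{\nu:\kappa(\nu)\le\eta\}\cup\{\text{point masses}\},\qquad \mathcal N_\eta:=\{\nu:\kappa(\nu)\ge\eta\}.$$

These closed sets cover all beliefs. Both contain the point masses, where $\kappa=1$. If $\kappa(\nu)\le\eta$, we call $\nu$ *stalled*: every action violates a constraint that is false with probability at most $\eta$.

**Splittings.** A *splitting* of $\nu$ is a finite mixture $\nu=\sum_j\pi_j\nu_j$ with all $\pi_j>0$. It is *nontrivial* if some $\nu_j\neq\nu$, and it *preserves* a function $F$ if $F(\nu)=\sum_j\pi_jF(\nu_j)$. Let $\operatorname{cav}F(\nu)$ be the supremum of $\sum_j\pi_jF(\nu_j)$ over all splittings of $\nu$. Let $\operatorname{cav}_\eta F(\nu)$ be the supremum over splittings into $\mathcal S_\eta$.

**Decompositions.** An *$\eta$-decomposition* is a pair $(V,U)$ of nonnegative continuous concave functions with $V+U=\mathsf H$, such that every belief has

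1. a splitting into $\mathcal S_\eta$ that preserves $V$, and
2. a splitting into $\mathcal N_\eta$ that preserves $U$,

each with at most $|\mathcal Y|+1$ terms.

For example, let a part be one bit, let $y$ fix its value, and let $\eta>1/2$. A belief is a number $t\in[0,1]$, and it is stalled when $1-\eta\le t\le\eta$. We obtain a decomposition by taking $V(t)=\mathsf H(t)+\ln\eta$ on that interval and $V(t)=\min(t,1-t)\ln\frac{\eta}{1-\eta}$ outside it.

**The verification rate.** For a general language, alternate two concave envelopes:

$$V^0:=\mathsf H,\qquad V^{k+1}:=\mathsf H-\operatorname{cav}\bigl(\mathsf H-\operatorname{cav}_\eta V^k\bigr).\tag{1}$$

Lemma 1 shows that the sequence converges. We define

$$V_\eta:=\lim_{k\to\infty}V^k,\qquad \rho_L(\eta):=\frac1{\ln2}\max_\nu V_\eta(\nu).$$

## 3 A Select-and-Restart Algorithm

Our agent runs a procedure that uses no checks, and spends checks only on deciding where to restart it.

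**Scored procedures.** A *procedure* has an initial state $\sigma_0$ and a randomized move. A move uses no checks and at most one round, and it either ends in acceptance or produces a new state. The procedure is *$(A,\theta,J)$-scored*, where $\theta>0$ and $J\ge e^\theta$, if there are scores $M_y(\sigma)\in[0,1]$ with two properties. First, $M_y(\sigma_0)\ge e^{-A}$ for every $y$. Second, every move $\sigma\to\sigma'$ with $M_y(\sigma)>0$ satisfies

$$\mathbb E\left[\min\left\{J,\frac{M_y(\sigma')}{M_y(\sigma)}\right\}\ \middle|\ y,\ \text{past}\right]\ge e^\theta\tag{2}$$

under every source obeying Assumption 1. On acceptance, the minimum is read as $J$.

**Algorithm 1 (Select and restart).** The inputs are a scored procedure, a number of trials $r$ and a trial length $m$.

1. Set $\sigma\leftarrow\sigma_0$.
2. Run $r$ trials, each consisting of $m$ moves from $\sigma$. Store every state visited, and stop if an action is accepted.
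3. With $\lceil\log_2(rm+1)\rceil$ checks, find the first state of highest score among $\sigma$ and the states just stored.
4. Replace $\sigma$ by that state and return to step 2.

The index sought in step 3 is a function of $y$, so each of its binary digits is a valid check.

**The belief procedure.** For $L^n$, the state holds one belief per part. Fix $\eta_+>\eta$. The procedure keeps every belief in $\mathcal N_{\eta_+}$ and shows, in each part, an action attaining $\kappa$. Every possible name is then false with probability at least $\eta_+$ according to the belief, but at most $\eta$ in reality. A small mirror-descent step turns this gap into a gain in score. The step may take the belief out of $\mathcal N_{\eta_+}$. The procedure then splits it as in property 2 and guesses one term at random. Algorithm 1 later keeps the lucky guesses. Appendix B.2 gives the formulas.

## 4 Theoretical Analysis

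We state the guarantees here and prove them in Appendix B. They count rounds and checks. We do not bound the time needed to compute $V_\eta$, which does not depend on $n$.

### 4.1 Decomposition and selection

Call a bounded function $F$ a *subsolution* if $F\le\mathsf H$, the function $\mathsf H-F$ is concave, and $F\le\operatorname{cav}_\eta F$.

**Lemma 1 (Entropy decomposition).** *The sequence (1) decreases uniformly to a limit $V_\eta$. The pair $(V_\eta,\mathsf H-V_\eta)$ is an $\eta$-decomposition, and $V_\eta$ is the largest subsolution. In particular, $\rho_L$ is nondecreasing.*

**Lemma 2 (Selection).** *For every $\theta$, $J$ and $\varepsilon>0$ there are $r,m,C$ such that Algorithm 1, run on any $(A,\theta,J)$-scored procedure, uses in expectation at most $(1+\varepsilon)A/\ln2+C$ checks and $C(A+1)$ rounds.*

### 4.2 The exact rate

**Theorem 3 (Verification rate of multi-part tasks).** *Under Assumptions 1 and 2, fix a finite language $L$, rates $0<\eta_-<\eta<\eta_+<1$, and $\varepsilon>0$. There are $C,c>0$ such that, for all large $n$,*

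$$\text{(a)}\quad D(L^n,\eta,Cn)\le(\rho_L(\eta_+)+\varepsilon)\,n,$$

$$\text{(b)}\quad D(L^n,\eta,e^{cn})\ge(\rho_L(\eta_-)-\varepsilon)\,n.$$

*Consequently, suppose that $\rho_L$ is continuous at $\eta$, which excludes at most countably many values. If $T_n/n\to\infty$ and $\ln T_n=o(n)$, then*

$$\lim_{n\to\infty}\frac{D(L^n,\eta,T_n)}{n}=\rho_L(\eta).$$

For the lower bound, the source keeps the belief about each unresolved part stalled and spreads its complaints over those parts. There are two obstacles. Checks can correlate the parts arbitrarily, which can destroy the concentration needed to respect Assumption 1. Also, the source does not see the checks. We handle the first with the potential $\mathsf H(P)-\sum_iU(P_i)$, where $P$ is the joint posterior and $P_i$ are its marginals. After a small perturbation of $U$, the extreme points of its concave envelope have both stalled marginals and exponential concentration. We handle the second by showing that the agent's actions reveal no more information than its checks supplied.

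## 5 Consequences

We use Theorem 3 to answer three questions. **(Q1)** How many checks does the hardest language need? **(Q2)** When are checks needed at all? **(Q3)** When does the rate have a closed form? Each answer uses the following bound.

**Proposition 4 (Explicit lower bound).** *Let $L$ be unrestricted, let $W\subseteq\mathcal H$, and let $\mathcal M$ be the family of maximal satisfiable subsets of $W$. Put $Z:=\sum_{y\in\mathcal M}\eta^{|W\setminus y|}$. The belief $\nu(y)=\eta^{|W\setminus y|}/Z$ on $\mathcal M$ satisfies $V_\eta(\nu)\ge\ln Z$. Hence $\rho_L(\eta)\ge\log_2Z$.*

### 5.1 The worst case over all languages

Let $D_K(\eta,T)$ be the supremum of $D(L,\eta,T)$ over all finite languages whose latent sets have at most $K$ elements.

**Theorem 5 (Worst-case cost).** *Under Assumptions 1 and 2, fix $\eta\in(0,1)$. If $T_K/K\to\infty$ and $\ln T_K=o(K)$, then*

$$D_K(\eta,T_K)=(1+o(1))\,K\log_2\frac1{1-\eta}.$$

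For small $\eta$ this is about $1.44\,\eta K$, whereas testing $K$ constraints one at a time takes $K$ tests. Most of the saving is available through falsification tests alone.

**Proposition 6 (Pooled falsification).** *Let $\eta\le1/2$, and let latent sets have at most $K$ elements. Under Assumption 1, an agent that only samples from regions $\mathrm{Region}(C)$, detects empty regions and makes exact falsification tests can reach acceptance with at most $2.3\,K\log_2\frac1{1-\eta}+6$ tests and $6(K+\lceil1/\eta\rceil)$ rounds in expectation.*

### 5.2 When checks are needed

A *conflict* is an inclusion-minimal unsatisfiable subset of $\mathcal H$. Let $h$ be the largest size of a conflict, also called the Helly number. The languages $L$ and $L^n$ have the same $h$. Constraints that fix the value of an attribute give $h=2$.

**Theorem 7 (Threshold).** *Let $L$ have $h\ge2$, and work under Assumptions 1 and 2.*

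*(a) If $\eta<1/h$, there is an agent that makes no checks and reaches acceptance in at most $1+|y|/(1-h\eta)$ expected rounds. On $L^n$ this is $O(n)$ rounds.*

*(b) If $\eta>1/h$, $L$ is unrestricted and $\ln T_n=o(n)$, then $D(L^n,\eta,T_n)\ge(\log_2(h\eta)-o(1))\,n$.*

*(c) In the setting of (b), there is one memoryless source against which, for large $n$, every agent with at most $T_n$ expected rounds for all $y$ needs at least $(\eta-1/h)^2n$ expected checks for some $y$.*

### 5.3 Closed forms and their limits

Let $L_h$ be the unrestricted language with $\mathcal X=\mathcal H=[h]$ in which action $j$ violates only constraint $j$.

**Proposition 8 (A single conflict).** *For $h\ge2$ and $\eta\in(0,1)$, we have $\rho_{L_h}(\eta)=\max\{0,\log_2(h\eta)\}$.*

For $h=2$ the optimal procedure is the random walk of Schöning (1999): start at random and flip the bit that is named. At $\eta=1-1/k$ the rate is $\log_2(2-2/k)$, the exponent of his $k$-SAT algorithm. That exponent is thus the exact verification rate of bit-flip hints that are right with probability $1/k$. This is a statement about our oracle model and implies no lower bound for SAT.

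**Remark (The explicit bound is not always tight).** Take the unrestricted language of one attribute with three values, and let $1/2<\eta\le2/3$. The best bound from Proposition 4 is $\log_2(2\eta)$, and the true rate is strictly larger. To see this, consider beliefs on the three singleton latent sets. Proposition 4 gives $V_\eta\ge\ln(2\eta)$ at the three edge midpoints. If this were the maximum, $V_\eta$ would be constant on the triangle they span, so $U$ would be strictly concave there. For small $t>0$, the belief $(\frac12-t,\frac12-t,2t)$ is interior to that triangle and has $\kappa=\frac12+t<\eta$. By property 2, $U$ is affine on a segment through it, a contradiction.

## A Related Work

**Learning from explanations.** The latent-constraint formulation and the separation of naming from testing are due to Li, Jiang and Li (2026). We add a reliable acceptance signal, allow false and history-dependent names, and count trusted bits. Xu et al. (2026) bound regret given a hypothesis verifier. Bei, Chen and Zhang (2013) study a truthful oracle that reveals the index of a violated constraint. Sabato (2023) bounds mistakes when feature explanations have exceptions, and Gui and Shen (2026) analyze how an accepted wrong answer spreads through constraints. None of these determines how much trusted information must accompany untrusted explanations.

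**Noisy and semi-verified learning.** The closest interactive model is that of Emamjomeh-Zadeh and Kempe (2017). They use multiplicative weights to learn without trusted help when each correction is right with probability above $1/2$ and the corrections fit an undirected shortest-path structure. Our rate concerns the other side of such thresholds. Helly numbers are known to govern proper online learning (Hanneke, Livni and Moran, 2021). Combining a few verified samples with many untrusted ones is the semi-verified model of Charikar, Steinhardt and Valiant (2017), developed further by Meister and Valiant (2018). There the untrusted data do not respond to the learner's actions.

**Sources of the techniques.** Belief splitting comes from Aumann and Maschler (1995). Our decomposition is an analogue of the Mertens–Zamir (1971) system and the splitting game of Laraki (2001). Ma and Ishwar (2013) characterize interactive coding rates by alternating concave envelopes. Algorithm 1 is a restart scheme in the spirit of Aldous and Vazirani (1994). Lemma 10 plays the role of the density-restoring partition of Göös, Pitassi and Watson (2017), and its concentration step is a form of entropic independence (Anari et al., 2022). Proposition 4 uses the convex-corner entropy of Csiszár et al. (1990). Proposition 6 uses pooled testing (Dorfman, 1943), and Theorem 7(a) adapts the cancellation rule of Misra and Gries (1982).

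## B Complete Theoretical Analysis

Section B.1 proves the two lemmas. Sections B.2 and B.3 prove the two halves of Theorem 3, and Section B.4 proves the results of Section 5. Information is measured in nats.

### B.1 Basic lemmas

**Proof of Lemma 1.** We begin with two facts.

*Fact 1. If $F$ is bounded and $\mathsf H-F$ is concave, then $\mathsf H-\operatorname{cav}F$ is concave.*

View two splittings of $\nu$ as signals $Z,Z'$ about $y\sim\nu$ that are conditionally independent given $y$. Write $\nu_Z$ for the posterior given $Z$. Concavity of $\mathsf H-F$ gives

$$\mathbb EF(\nu_Z)\le\mathbb EF(\nu_{Z,Z'})+I(y;Z'\mid Z)\le\mathbb E\operatorname{cav}F(\nu_{Z'})+I(y;Z').$$

The second step uses $I(y;Z'\mid Z)=I(y;Z')-I(Z;Z')$. Take the supremum over $Z$ and substitute $I(y;Z')=\mathsf H(\nu)-\mathbb E\,\mathsf H(\nu_{Z'})$. This gives the claimed concavity.

*Fact 2. If $F$ and $\mathsf H-F$ are nonnegative and concave, both are continuous.*

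If $\nu_k\to\nu$, we can write $\nu_k=(1-t_k)\nu+t_k\mu_k$ with beliefs $\mu_k$ and $t_k\to0$. Then $F(\nu_k)\ge(1-t_k)F(\nu)$, so $F$ is lower semicontinuous. The same holds for $\mathsf H-F$, and their sum is continuous.

*Convergence.* We show by induction that $V^k$ and $\mathsf H-V^k$ are concave and vanish at point masses, and hence are nonnegative. Given this for $k$, the function $G=\operatorname{cav}_\eta V^k$ is concave, vanishes at point masses and satisfies $G\le V^k$. The function $\mathsf H-V^{k+1}=\operatorname{cav}(\mathsf H-G)$ is concave and vanishes at point masses. Fact 1 with $F=\mathsf H-G$ shows that $V^{k+1}$ is concave. Moreover,

$$V^{k+1}\le\operatorname{cav}_\eta V^k\le V^k.\tag{3}$$

Let $V$ be the pointwise limit and $U=\mathsf H-V$. All these functions are continuous by Fact 2, so convergence is uniform by Dini's theorem. The operator $\operatorname{cav}_\eta$ is 1-Lipschitz in the supremum norm, so (3) gives $V=\operatorname{cav}_\eta V$.

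The graph of $V$ over $\mathcal S_\eta$ is compact and lies in an affine space of dimension $|\mathcal Y|$. By Carathéodory's theorem, the supremum defining $\operatorname{cav}_\eta V$ is attained with at most $|\mathcal Y|+1$ terms. This proves property 1 and shows that $V$ is a subsolution.

*Maximality.* Let $F$ be a subsolution with $F\le V^k$. Then $F\le\operatorname{cav}_\eta F\le\operatorname{cav}_\eta V^k$. So $\mathsf H-F$ is a concave majorant of $\mathsf H-\operatorname{cav}_\eta V^k$, which gives $F\le V^{k+1}$. By induction $F\le V$. Since $\mathcal S_\eta$ grows with $\eta$, subsolutions remain subsolutions as $\eta$ increases. Hence $V_\eta$ is nondecreasing in $\eta$.

*Property 2.* Let $U'(\nu)$ be the supremum of the average of $U$ over splittings of $\nu$ into $\mathcal N_\eta$. Then $U'$ is concave, $0\le U'\le U$, and $U'=U$ on $\mathcal N_\eta$. Put $F=\mathsf H-U'\ge V$. On $\mathcal S_\eta$, the trivial splitting gives $F\le\operatorname{cav}_\eta F$. Every other belief lies in $\mathcal N_\eta$, where

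$$F=V=\operatorname{cav}_\eta V\le\operatorname{cav}_\eta F.$$

So $F$ is a subsolution. Maximality gives $F\le V$, that is, $U'=U$. Attainment follows as before. ∎

**Proof of Lemma 2.** For a large constant $b$, take $m=\lceil(b+\ln2)/\theta\rceil$ and $r=\lceil2Jbe^b\rceil$. The score of the restart state never decreases, so it is always positive.

In one trial, let $\Lambda_t$ be the product of the first $t$ truncated ratios in (2). Let $\tau$ be the first time at which an action is accepted, $\Lambda_t\ge e^b$, $\Lambda_t=0$, or $t=m$. Call the trial *good* in the first two cases. By (2), $e^{-\theta t}\Lambda_t$ is a submartingale up to $\tau$. Its final value is at most $Je^b$ on a good trial and at most $e^{b-\theta m}\le1/2$ otherwise. Conditional on the past, therefore,

$$1\le Je^b\Pr(\text{good})+\tfrac12 .$$

It follows that each pass through steps 2–4 contains a good trial with conditional probability at least $1-e^{-b}$. Such a pass ends the episode or multiplies the score of the restart state by at least $e^b$. Scores are at most 1, so there are at most $A/b+1$ such passes. The expected number of passes is thus at most $(A/b+1)/(1-e^{-b})$. Each uses at most $rm$ rounds and $(b+O(\ln b))/\ln2$ checks. Taking $b$ large proves the lemma. ∎

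### B.2 Upper bound

Let $(V,U)$ be the $\eta_+$-decomposition of Lemma 1. Fix a small $\gamma\in(0,1)$ and put

$$V^+:=(1-\gamma)V+\gamma\mathsf H,\qquad U^+:=\mathsf H-V^+=(1-\gamma)U,$$

$$d:=\frac{\eta_+-\eta}2,\quad\lambda:=8\gamma d,\quad\theta:=\frac{\lambda d}2,\quad\beta:=1-e^{-\theta},\quad J_0:=\frac{|\mathcal Y|+1}\beta .$$

**Lemma 9 (Scores for one part).** *Each belief $\nu$ has a vector $s_\nu\in[0,1]^{\mathcal Y}$, positive exactly on $\operatorname{supp}\nu$, with the following properties.*

*(a) Some belief $\nu^0$ has $s_{\nu^0}(y)=\exp(-\max V^+)$ for all $y$.*

*(b) (Guess.) From $\nu$ alone one can draw $\nu'\in\mathcal N_{\eta_+}$ so that $\mathbb E\min\{J_0,s_{\nu'}(y)/s_\nu(y)\}\ge e^{-\theta}$ for every $y\in\operatorname{supp}\nu$.*

*(c) (Update.) If $g_\nu(c)\ge\eta_+$, there is a belief $\nu^c$ with*

$$s_{\nu^c}(y)\ge s_\nu(y)\exp\bigl(\lambda(\eta+d-\mathbf 1\{c\notin y\})\bigr)\quad\text{for all }y.$$

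*Proof.* A *tangent* of a concave function $F$ at $\nu$ is a vector $a$, indexed by $\operatorname{supp}\nu$, such that $F(\mu)\le\langle\mu,a\rangle$ for all beliefs $\mu$ on that support, with equality at $\nu$. Tangents exist because $\nu$ lies in the relative interior of its face. The only tangent of $\mathsf H$ is $-\ln\nu$.

Let $\ell_\nu$ and $u_\nu$ be tangents of $V^+$ and $U^+$. Their sum is a tangent of $\mathsf H$, so $\ell_\nu+u_\nu=-\ln\nu$. This also shows that both are unique. Define

$$s_\nu(y):=e^{-\ell_\nu(y)}=\nu(y)\,e^{u_\nu(y)}$$

on the support, and $s_\nu(y):=0$ elsewhere. Evaluating the tangent inequality at point masses gives $\ell_\nu\ge0$, so $s_\nu\le1$.

If $v$ is a tangent of $V$ at $\nu$, uniqueness gives $\ell_\nu=(1-\gamma)v-\gamma\ln\nu$. Therefore, for $\mu$ on the support of $\nu$,

$$V^+(\mu)-\langle\mu,\ell_\nu\rangle\le-\gamma\,\mathrm{KL}(\mu\|\nu).\tag{4}$$

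For a real vector $a$ indexed by a nonempty set $S\subseteq\mathcal Y$, let $\Pi(a)$ maximize $V^+(\mu)-\langle\mu,a\rangle$ over beliefs on $S$, and let $f(a)$ be the maximum. The maximizer has support $S$. Otherwise, mixing it with weight $t$ toward the uniform belief on $S$ would gain order $t\ln(1/t)$ in $\gamma\mathsf H$ and, by concavity, lose only $O(t)$ in the other terms. Hence

$$\ell_{\Pi(a)}=a+f(a).\tag{5}$$

(a) Take $\nu^0=\Pi(0)$ with $S=\mathcal Y$.

(b) Take the splitting $\nu=\sum_{j=1}^k\pi_j\nu_j$ from property 2. The inequalities $U^+(\nu_j)\le\langle\nu_j,u_\nu\rangle$ hold with equality on average, and hence for each $j$. So $u_{\nu_j}$ is the restriction of $u_\nu$, and

$$\frac{s_{\nu_j}(y)}{s_\nu(y)}=\frac{\nu_j(y)}{\nu(y)} .$$

Draw $j$ with probability $\pi'_j=(1-\beta)\pi_j+\beta/k$, and set $\nu'=\nu_j$. The quantity

$$\frac{(1-\beta)\,\pi_j\nu_j(y)}{\pi'_j\,\nu(y)}$$

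is at most the ratio above. It is also at most $1/\pi'_j\le J_0$, because $\pi_j\nu_j(y)\le\nu(y)$. Its mean is $1-\beta=e^{-\theta}$.

(c) Let $\psi(y)=\eta+d-\mathbf 1\{c\notin y\}$, let $a=\ell_\nu-\lambda\psi$ on $\operatorname{supp}\nu$, and put $\nu^c=\Pi(a)$. We have $\langle\nu,\psi\rangle\le-d$, and $\psi$ takes values in an interval of length 1. By (4), the Gibbs variational formula and Hoeffding's lemma,

$$f(a)\le\max_\mu\bigl\{\lambda\langle\mu,\psi\rangle-\gamma\,\mathrm{KL}(\mu\|\nu)\bigr\}=\gamma\ln\mathbb E_\nu e^{\lambda\psi/\gamma}\le-\lambda d+\frac{\lambda^2}{8\gamma}=0.$$

Now (5) gives $\ell_{\nu^c}\le\ell_\nu-\lambda\psi$. ∎

**Proof of Theorem 3(a).** The first $n$ moves initialize the parts in turn, each by applying the guess of Lemma 9(b) to $\nu^0$. In every later move, the procedure shows in part $i$ an action attaining $\kappa(\nu_i)$. If the source names $(i,c)$, then $g_{\nu_i}(c)\ge\eta_+$. The procedure replaces $\nu_i$ by $\nu_i^c$ and applies the guess to it.

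The score is a product over parts. An initialized part contributes $s_{\nu_i}(y_i)$, and an uninitialized part contributes $\exp(-\max V^+-2\theta)$. We verify (2) with $J=e^\lambda J_0$.

An initializing move multiplies the score by $e^{2\theta}\le e^\lambda$ and then guesses. So its truncated ratio has mean at least $e^{2\theta}e^{-\theta}=e^\theta$.

A rejected round multiplies the score by at least $\exp(\lambda(\eta+d-\mathbf 1\{c\notin y_i\}))$ and then guesses. This factor is at most $e^\lambda$. By Assumption 1 and Jensen's inequality, its mean is at least $e^{\lambda d}=e^{2\theta}$. Lemma 9(b) holds conditionally on the name, so (2) follows.

Since $2\theta=8\gamma d^2\le2\gamma$, we may take

$$A=n\bigl(\max V+\gamma\ln|\mathcal Y|+2\gamma\bigr).$$

Choose $\gamma$ small and apply Lemma 2. ∎

### B.3 Lower bound

Now let $(V,U)$ be the $\eta_-$-decomposition of Lemma 1. Fix a small $\gamma\in(0,1)$ and put

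$$d:=\eta-\eta_-,\qquad V^-:=(1-\gamma)V,\qquad U^-:=\mathsf H-V^-=(1-\gamma)U+\gamma\mathsf H.$$

For a distribution $P$ on $\mathcal Y^n$ with marginals $P_i$, define

$$\Phi(P):=\mathsf H(P)-\sum_{i=1}^nU^-(P_i).$$

Call $P$ *settled* if every nontrivial splitting of $P$ strictly lowers the average of $\Phi$.

**Lemma 10 (Settled distributions).**

*(a) Every $P$ has a splitting into settled distributions that does not lower the average of $\Phi$.*

*(b) Every marginal of a settled distribution lies in $\mathcal S_{\eta_-}$.*

*(c) Let $P$ be settled and let $S\subseteq[n]$ be nonempty. If $g_{P_i}(c_i)\le\eta_-$ for each $i\in S$, then*

$$P\bigl(|\{i\in S:c_i\notin y_i\}|>\eta|S|\bigr)\le\exp(1-2\gamma d^2|S|).$$

*Proof.* (a) The convex hull of the graph of $\Phi$ is compact and contains $(P,\operatorname{cav}\Phi(P))$. Write this point as a finite convex combination of extreme points of the hull. They have the form $(P^j,\Phi(P^j))$. Each satisfies $\Phi(P^j)=\operatorname{cav}\Phi(P^j)$, since otherwise the combination could be improved. A nontrivial splitting of $P^j$ that did not lower $\Phi$ would therefore preserve it, contradicting extremality.

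(b) Suppose $\nu=P_i\notin\mathcal S_{\eta_-}$. Property 1 gives a nontrivial splitting $\nu=\sum_j\pi_j\nu_j$ that preserves $V^-$. Extend it to $P$ by setting $P^j(y)=P(y)\nu_j(y_i)/\nu(y_i)$ on the support of $P$. Write

$$\Phi(P)=\bigl[\mathsf H(P)-\mathsf H(P_i)\bigr]+V^-(P_i)-\sum_{k\neq i}U^-(P_k).$$

The bracket is the conditional entropy given $y_i$. It is preserved because the conditional laws given $y_i$ are unchanged. The second term is preserved, and the last is convex. So the average of $\Phi$ does not fall, and $P$ is not settled.

(c) Let $E$ be the event and $\alpha$ its probability. The mean false fraction is at most $\eta_-$, so $\alpha<1$. Assume $\alpha>0$ and split $P$ by conditioning on $E$ and its complement. The average of $\mathsf H(P)$ falls by the binary entropy of $\alpha$, which is at most $\alpha(1+\ln(1/\alpha))$.

Put $\delta_i=P(c_i\notin y_i\mid E)-P(c_i\notin y_i)$. By concavity of $U$ and Pinsker's inequality, the average of $U^-(P_i)$ falls by at least

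$$\gamma I(y_i;\mathbf 1_E)\ge\gamma\alpha\,\mathrm{KL}\bigl(P_i(\cdot\mid E)\,\|\,P_i\bigr)\ge2\gamma\alpha\delta_i^2$$

for $i\in S$. For other $i$ it does not rise. The $\delta_i$ average at least $d$, so $\sum_{i\in S}\delta_i^2\ge d^2|S|$. Since $P$ is settled,

$$2\gamma\alpha d^2|S|<\alpha\bigl(1+\ln(1/\alpha)\bigr),$$

which is the claim. ∎

**Proof of Theorem 3(b).** Put $c=\gamma^2d^2$ and $T=\lceil ne^{cn}\rceil$. Fix an agent with at most $e^{cn}$ expected rounds and at most $q$ expected checks in the worst case. We may assume $q\le n\log_2|\mathcal Y|$, since $\rho_L\le\log_2|\mathcal Y|$. Extend its strategy arbitrarily to impossible histories. Let $\nu^*$ maximize $V$, and draw $y$ from $P^{(0)}=(\nu^*)^{\otimes n}$, so that

$$\Phi(P^{(0)})=n(1-\gamma)\max V.$$

*Step 1: a reference process.* In this process no action is ever accepted. We also cap the agent at $n^2$ checks: if it would make another, it shows a fixed action from then on. The record $G_t$ contains the actions, the names and some auxiliary signals up to round $t$. It omits the agent's coins and checks. Round $t\le T$ runs as follows.

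1. The agent makes its checks and shows $x_t$. Let $P$ be the law of $y$ given $(G_{t-1},x_t)$.
2. Split $P=\sum_j\pi_jP^j$ by Lemma 10(a). Draw the signal $j$ with probability $\pi_jP^j(y)/P(y)$. The posterior becomes $P^{(t)}:=P^j$.
3. Let $S_t$ be the set of parts whose marginal under $P^{(t)}$ is not a point mass. If $|S_t|<\gamma n$, stop and freeze the process.
4. Otherwise use Lemma 10(b) to choose, for each $i\in S_t$, a constraint $c_{t,i}\in B(x_{t,i})$ that is false with posterior probability at most $\eta_-$. Name $(i,c_{t,i})$ for a uniform $i\in S_t$.

Given the rest of the record, the name is independent of $y$. So $P^{(t)}$ is the law of $y$ given $G_t$.

Call a round that reaches step 4 *unsafe* if more than an $\eta$ fraction of the $c_{t,i}$ are false. By Lemma 10(c),

$$\Pr(\text{some round is unsafe})\le Te^{1-2cn}=O(ne^{-cn}).\tag{6}$$

*Step 2: a valid source.* The real source follows the reference rule until the process stops, a round is unsafe, round $T$ has passed, or the pair of $y$ and the record has reference probability zero. From that point on, including the unsafe round itself, it names true violated constraints. This source obeys Assumption 1 and never looks at the agent's coins or checks.

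In a safe round some $c_{t,i}$ is true, so the action is really rejected. Hence, if no round is unsafe, the real and reference runs can be coupled to agree until the reference process stops or reaches one of its caps.

Let $Q$ be the number of checks in the reference process. The coupling and (6) give $\mathbb EQ\le q+o(1)$. If the reference process has not stopped by round $T$, then some round is unsafe, or the real run makes more than $n^2$ checks, or it lasts more than $T$ rounds. By (6) and Markov's inequality, this has probability $o(1)$. Since $\Phi(P^{(t)})\le\mathsf H(P^{(t)})\le|S_t|\ln|\mathcal Y|$, we obtain

$$\mathbb E\,\Phi(P^{(T)})\le\gamma n\ln|\mathcal Y|+o(n).\tag{7}$$

*Step 3: actions reveal no more than checks supplied.* Work in the reference process. Let $W_0$ be the agent's coins. Let $a_t$ be the string of answers received in round $t$, and put $W_t=(W_{t-1},a_t)$. Define $R_t:=I(y;W_t\mid G_t)$, so that $R_0=0$.

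Given $(W_{t-1},G_{t-1})$, the possible strings $a_t$ form a prefix-free set. Their conditional entropy is thus at most $\ln2\cdot\mathbb E|a_t|$, and

$$I(y;W_t\mid G_{t-1})\le R_{t-1}+\ln2\cdot\mathbb E|a_t|.$$

The action $x_t$ is a function of $(W_t,G_{t-1})$, so the left side equals

$$I(y;x_t\mid G_{t-1})+I(y;W_t\mid G_{t-1},x_t).$$

The signal and name are independent of $W_t$ given $(y,G_{t-1},x_t)$. Conditioning on them cannot increase the second term, so that term is at least $R_t$. Summing over rounds and using $R_T\ge0$ gives

$$\sum_{t=1}^TI(y;x_t\mid G_{t-1})\le\ln2\cdot\mathbb EQ.\tag{8}$$

*Step 4: the potential.* Conditioning on $x_t$ lowers the expected posterior entropy by $I(y;x_t\mid G_{t-1})$. It does not lower the expectation of the convex function $-\sum_iU^-(P_i)$. The signal does not lower the expectation of $\Phi$, and the name leaves the posterior unchanged. With (7) and (8), this gives

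$$q\ln2\ge n(1-\gamma)\max V-\gamma n\ln|\mathcal Y|-o(n).$$

The error term is uniform over agents. Choosing $\gamma$ small proves (b).

The final claim of Theorem 3 follows by letting $\eta_\pm\to\eta$ and $\varepsilon\to0$. The monotone function $\rho_L$ has at most countably many discontinuities. ∎

### B.4 Proofs of the consequences

**Proof of Proposition 4.** For $R\subseteq W$, define

$$w^R(y):=\begin{cases}\eta^{|W\setminus y|-|R|}&\text{if }y\in\mathcal M\text{ and }y\cap R=\emptyset,\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal W\subseteq[0,1]^{\mathcal Y}$ be the convex hull of these vectors and the point masses. Put

$$F(\nu):=\max_{w\in\mathcal W}\sum_{y\in\operatorname{supp}\nu}\nu(y)\ln\frac{w(y)}{\nu(y)}.$$

Then $0\le F\le\mathsf H$, and $\mathsf H-F$ is concave as a minimum of linear functions. We show that $F\le\operatorname{cav}_\eta F$.

Fix $\nu$, and write a maximizer as $w=\sum_k\alpha_kw_k$, where the $w_k$ are generators of $\mathcal W$ and $\alpha_k>0$. Let $s=\nu/w$ on the support of $\nu$ and $s=0$ elsewhere. First-order optimality gives $\langle s,w'\rangle\le1$ for all $w'\in\mathcal W$. Equality holds for $w$, and hence for every $w_k$. So the coordinatewise products $\nu_k=s\,w_k$ are beliefs with $\nu=\sum_k\alpha_k\nu_k$. Using $w_k$ in the definition of $F(\nu_k)$ gives

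$$\sum_k\alpha_kF(\nu_k)\ge-\sum_k\alpha_k\langle\nu_k,\ln s\rangle=F(\nu).$$

It remains to check that $\nu_k\in\mathcal S_\eta$. If $w_k$ is a point mass, or $w_k=w^R$ with $W\setminus R\in\mathcal M$, then $\nu_k$ is a point mass. Otherwise $w_k=w^R\neq0$, and $W\setminus R$ strictly contains a member of $\mathcal M$. Then every action violates some $c\in W\setminus R$. For such $c$,

$$g_{\nu_k}(c)=\eta\,\langle s,w^{R\cup\{c\}}\rangle\le\eta,$$

so $\nu_k$ is stalled.

Thus $F$ is a subsolution, and Lemma 1 gives $F\le V_\eta$. At $\nu=w^\emptyset/Z$, the choice $w=w^\emptyset$ gives $F(\nu)\ge\ln Z$. ∎

**Proof of Theorem 5.** *Upper bound.* The state is a set $C$ of names, initially empty. A move shows an action in $\mathrm{Region}(C)$ and adds the name it receives. If the region is empty, the move does nothing. For $0<z<1-\eta$, use the score

$$M_y(C)=\mathbf 1\{C\subseteq y\}\,z^{K-|C|}.$$

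A positive score implies a nonempty region. Every name is new, so a rejected move multiplies the score by $1/z$ with probability at least $1-\eta$. The procedure is therefore scored with $A=K\ln(1/z)$, $J=1/z$ and $e^\theta=(1-\eta)/z$. The constants in Lemma 2 do not depend on the language. Apply it and let $z\uparrow1-\eta$.

*Lower bound.* Fix $\eta_-<\eta$ and $k$, and put $m=\lceil k\eta_-/(1-\eta_-)\rceil$. Let $L$ be the unrestricted language whose constraints are $[k+m]$ and whose actions are the $k$-subsets of $[k+m]$, where $x$ satisfies $c$ if $c\in x$. Latent sets have at most $k$ elements. By Proposition 4 and Stirling's formula,

$$\rho_L(\eta_-)\ge\log_2\left[\binom{k+m}{m}\eta_-^m\right]=k\log_2\frac1{1-\eta_-}-O(\log k).$$

Apply Theorem 3(b) with $n=\lfloor K/k\rfloor$. Let $K\to\infty$, then $k\to\infty$, and finally $\eta_-\uparrow\eta$. ∎

**Proof of Proposition 6.** Put $a=\ln\frac1{1-\eta}\in[\eta,\ln2]$ and $b=\lceil1/a\rceil$. The agent keeps a committed set $C$, initially empty, whose region contains a feasible action. In each phase it tentatively adds $b$ successive names to $C$, always showing an action that satisfies the current set. It abandons the phase if the region becomes empty. Otherwise it tests the enlarged set once, and commits to it only if it passes.

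With conditional probability at least $e^{-ab}$, a phase receives no false name. Such a phase ends in acceptance or commits $b$ new true constraints. So the expected number of phases is at most $(K/b+1)e^{ab}$.

Since $1\le ab\le1+\ln2$, we have $e^{ab}\le2e<6$ and $e^{ab}/(ab)\le2e/(1+\ln2)<3.22$. The expected number of tests is thus at most $3.22\,aK+6$, and $3.22\ln2<2.3$. Each phase has at most $b$ rounds, which gives the round bound. ∎

**Proof of Theorem 7.** (a) Keep a satisfiable set $C$, initially empty, and show an action in its region. Add each name to $C$. If this makes $C$ unsatisfiable, delete all members of one conflict. That conflict contains the new name, so the remaining set is satisfiable.

Consider the potential $|C\cap y|-(h-1)|C\setminus y|$, which starts at 0 and never exceeds $|y|$. Adding a name changes it by at least $(1-\eta)-(h-1)\eta=1-h\eta$ in conditional expectation. A conflict has at least one false member and at most $h-1$ true members, so deleting it does not lower the potential. By optional stopping, the expected number of rejections is at most $|y|/(1-h\eta)$.

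(b) Apply Proposition 4 to a conflict $W$ of size $h$. This gives $\rho_L(\eta_-)\ge\log_2(h\eta_-)$. Use Theorem 3(b) and let $\eta_-\uparrow\eta$.

(c) Let each $y_i$ be $W$ with an independent uniform element removed. For each action $x$ of $L$, fix $c(x)\in W\cap B(x)$. Call an action of $L^n$ *unsafe* for $y$ if $c(x_i)\notin y_i$ for more than $\eta n$ indices. Every feasible action is unsafe. On a safe action, the source names $(i,c(x_i))$ for a uniform $i$. On any other rejected action, it names the first true violated constraint. This source is memoryless and obeys Assumption 1.

Put $a=(\eta-1/h)^2$. By Hoeffding's inequality, a fixed action is unsafe with probability at most $e^{-2an}$. Let $k=\lfloor an/\ln2\rfloor$ and $T=\lceil nT_n\rceil$. Fix the agent's coins and the source's uniform indices, which are independent of $y$. Up to and including the first unsafe action, the run is determined by the answers to the checks.

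So if a run ends within $T$ rounds and $k$ checks, its first unsafe action lies in a fixed list of at most $2^kT$ actions. This has probability at most $2^kTe^{-2an}=o(1)$. By Markov's inequality, the run ends within $T$ rounds with probability at least $1-1/n$. It therefore makes more than $k$ checks with probability $1-o(1)$, and its expected number of checks exceeds $an$ for large $n$. ∎

**Proof of Proposition 8.** The lower bound follows from Proposition 4 and $V_\eta\ge0$. For the upper bound, first let $\eta\ge1/h$ and choose

$$0<\zeta<\zeta_0:=\frac{1-\eta}{(h-1)\eta}\le1 .$$

The procedure initializes each $x_i$ uniformly, one part per move. When part $i$ is named, it changes $x_i$ to a uniform other value.

For each $y$, fix $j_i\in[h]\setminus y_i$. An initialized part contributes a factor 1 to the score if $x_i=j_i$, and $\zeta$ otherwise. A true name in part $i$ implies $x_i\neq j_i$, and then the mean score ratio is $1+(\zeta^{-1}-1)/(h-1)$. The ratio is always at least $\zeta$. Its mean in a rejected round is therefore at least

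$$e^\theta:=1+(1-\zeta)\left(\frac{1-\eta}{(h-1)\zeta}-\eta\right)>1.$$

Let an uninitialized part contribute $e^{-\theta}(1+(h-1)\zeta)/h$. Then initializing moves also have mean ratio $e^\theta$. All ratios are bounded independently of $n$, so the procedure is scored. As $\zeta\uparrow\zeta_0$, we have $\theta\to0$ and $A/n\to\ln(h\eta)$.

Comparing Lemma 2 with Theorem 3(b) gives $\rho_{L_h}(\eta_-)\le\log_2(h\eta)$ whenever $\eta_-<\eta$ and $\eta\ge1/h$. Letting $\eta\downarrow\max\{\eta_-,1/h\}$ completes the proof. ∎
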